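# A SHORT PROOF OF ADAPTATION FOR SUBMODEL FITS TO GAUSSIAN MULTI-WAY LAYOUTS

Claude

*Autonomous unpublished manuscript*

**Key words:** submodel selection, estimated risk, difference of squares.

**Abstract:** In a Gaussian multi-way layout with $q$ observed cells, a least squares submodel fit may be chosen from $K$ candidates by minimizing estimated risk. Beran (2004) showed that the loss, risk, and estimated risk of this fit all approach the smallest candidate risk as $q$ grows. His assumptions are a bounded signal-to-noise ratio, $K=o(q^{1/2})$, and a variance estimator whose mean absolute error is uniformly $o(1/K)$. We give a short, self-contained proof that rests on factoring a difference of two squares. Under the same bound on signal-to-noise ratio, it needs only $\log K=o(q)$ and a variance estimator whose mean absolute error is uniformly $o(1)$. A factorial example shows that this growth condition on $K$ cannot be relaxed in general.

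## 1 Introduction

When a multi-way layout has many cells and few observations in each, the cell averages are noisy estimates of the cell means. A submodel fit may have far smaller risk, even if the submodel is false. The $C_p$ criterion of Mallows (1973), an instance of Stein's (1981) unbiased risk estimator, lets the data choose among such fits. Theorem 3 of Beran (2004) justifies this choice for layouts that may be incomplete and unbalanced. The proof outlined there puts each candidate into canonical form by spectral decomposition. It then invokes Theorem 2.1 of Beran and Dümbgen (1998), which draws on empirical process theory, and leaves the passage to the selected fit to the reader.

Comparing estimated risk with risk uniformly over the candidates is a classical strategy (Li (1987), Kneip (1994)), and we follow it. For finite classes and known variance, Tibshirani and Rosset (2019), as corrected by Cauchois, Ali and Duchi (2021), obtained oracle inequalities that can be sharper than our bound when the best risk is small. The corrected proof diagonalizes the quadratic forms, bounds their linear and quadratic parts separately, and uses a peeling argument. Bellec and Zhang (2021) assessed the accuracy of estimated risk through a second order Stein formula.

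Our proof makes the problem linear. If $x$ and $x^*$ are independent copies of a normal vector and $P$ is an orthogonal projection, then

$$|Px|^2-|Px^*|^2=(x-x^*)'P(x+x^*), \tag{1}$$

and $x-x^*$ is independent of $x+x^*$. Given the sum, (1) is just a centered normal variable. This one fact controls both loss and estimated risk, for all candidates at once. It requires no canonical form, no variance formula or tail bound for quadratic forms, and no integration by parts.

The probabilistic devices are known. Rotating a pair of independent Gaussian copies is familiar from the Maurey–Pisier argument (Pisier (1986)). Replacing a quadratic form by a bilinear one is Gaussian decoupling (Arcones and Giné (1993); Krahmer, Mendelson and Rauhut (2014, Theorem 2.5)). Our bound for a maximum of normal variables is the standard one (Boucheron, Lugosi and Massart (2013)). The contribution here is to observe that (1), applied without centering $x$, reduces Beran's theorem to a few lines and weakens its hypotheses. None of the cited results is assumed below.

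## 2 The saturated model and its candidate fits

Let the vector $m$ list the means in the $p$ cells of a complete layout. Suppose that $q$ cells are observed, with $n\ge q$ observations in all. The $q\times p$ incidence matrix $D$ extracts the means of the observed cells, and the $n\times q$ incidence matrix $C$ repeats each of them once per observation. The *saturated model* is

$$y\sim N(\eta,\sigma^2I_n),\qquad \eta=CDm,\quad m\in R^p,\quad \sigma^2>0. \tag{2}$$

Write $M$ for the orthogonal projection onto the range of $CD$. It has rank $q$, and $M\eta=\eta$.

An orthogonal projection $Q$ of $R^p$ specifies the submodel $m=Qm$. The least squares fit to this submodel is $\hat\eta(Q)=M(Q)y$, where $M(Q)$ is the orthogonal projection onto the range of $CDQ$. Let $r(Q)$ be the rank of $M(Q)$. The range of $M(Q)$ lies in that of $M$, so

$$N(Q)=M-M(Q)$$

is the orthogonal projection onto its orthogonal complement within the range of $M$. This projection has rank $q-r(Q)$.

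The *candidate class* $\mathcal Q$ is any nonrandom set of $K$ projections $Q$, where $1\le K<\infty$. Beran's ANOVA and tensor product classes are examples. The layout and the class may vary with $q$, and every submodel may be false.

## 3 Loss and risk of the adaptive fit

The loss and risk of the candidate $\hat\eta(Q)$ are

$$L(Q)=q^{-1}|\hat\eta(Q)-\eta|^2,\qquad R(Q)=\mathrm EL(Q).$$

Let $\hat\sigma^2$ be any estimator of $\sigma^2$, not necessarily independent of the fits. The estimated risk is

$$\hat R(Q)=q^{-1}\big[\,|N(Q)y|^2+(2r(Q)-q)\hat\sigma^2\big]. \tag{3}$$

Let $\hat Q$ minimize $\hat R$ over $\mathcal Q$, with ties broken by any measurable rule. The *adaptive fit* $\hat\eta(\hat Q)$ has loss $L(\hat Q)$ and risk $\mathrm EL(\hat Q)$. We compare these with the best candidate risk and with the fit's own estimated risk,

$$\rho=\min_{Q\in\mathcal Q}R(Q),\qquad \hat\rho=\min_{Q\in\mathcal Q}\hat R(Q)=\hat R(\hat Q).$$

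**Theorem 1** *Assume model (2), fix $a>0$, and let $W$ be either $L(\hat Q)$ or $\mathrm EL(\hat Q)$. Put*

$$\delta=8\sigma^2\Big[\frac{(1+a)\log(2K)}{q}\Big]^{1/2}+\mathrm E|\hat\sigma^2-\sigma^2|.$$

*Whenever $|\eta|^2\le qa\sigma^2$,*

$$\mathrm E|W-\rho|\le2\delta,\qquad \mathrm E|W-\hat\rho|\le3\delta. \tag{4}$$

*Consequently, if $q^{-1}\log K\to0$ and $\sup_{|\eta|^2\le qa\sigma^2}\mathrm E|\hat\sigma^2-\sigma^2|\to0$ as $q\to\infty$ with $a$ and $\sigma^2$ fixed, then*

$$\lim_{q\to\infty}\ \sup_{|\eta|^2\le qa\sigma^2}\mathrm E|W-\rho|=0,\qquad \lim_{q\to\infty}\ \sup_{|\eta|^2\le qa\sigma^2}\mathrm E|W-\hat\rho|=0. \tag{5}$$

The limits (5) are the two conclusions of Theorem 3 in Beran (2004). That theorem assumes $q^{-1/2}K\to0$ and $K\sup_{|\eta|^2\le qa\sigma^2}\mathrm E|\hat\sigma^2-\sigma^2|\to0$ for every $a$ and $\sigma^2$. These assumptions imply ours, so Theorem 1 contains it in full.

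**Proof.** *Difference of squares.* Let $x\sim N(\mu,\sigma^2I_n)$, with $\mu$ arbitrary, and let $P_1,\dots,P_K$ be orthogonal projections onto subspaces of the range of $M$. We claim that

$$\mathrm E\max_j\big|\,|P_jx|^2-\mathrm E|P_jx|^2\big|\le4\sigma[\log(2K)]^{1/2}\,\mathrm E|Mx|. \tag{6}$$

Take an independent copy $x^*$ of $x$, and put $u=x-x^*$, $v=x+x^*$, and $T=\max_j|u'P_jv|$. By (1),

$$|P_jx|^2-\mathrm E|P_jx|^2=\mathrm E(u'P_jv\mid x),$$

so the left side of (6) is at most $\mathrm ET$. The vectors $u$ and $v$ are jointly normal and uncorrelated, hence independent. Given $v$, each $u'P_jv$ is therefore normal with mean zero and variance $2\sigma^2|P_jv|^2\le2\sigma^2|Mv|^2$. For every $t>0$, Jensen's inequality gives

$$e^{t\mathrm E(T\mid v)}\le\sum_j\mathrm E\big(e^{tu'P_jv}+e^{-tu'P_jv}\mid v\big)\le2Ke^{t^2\sigma^2|Mv|^2}. \tag{7}$$

Take logarithms, divide by $t$, and minimize over $t$ to get $\mathrm E(T\mid v)\le2\sigma[\log(2K)]^{1/2}|Mv|$. Since $\mathrm E|Mv|\le2\mathrm E|Mx|$, this proves (6).

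*The candidates.* Put $\varepsilon=y-\eta$. The two terms of $\hat\eta(Q)-\eta=M(Q)\varepsilon-N(Q)\eta$ are orthogonal, so

$$qL(Q)=|M(Q)\varepsilon|^2+|N(Q)\eta|^2,\qquad qR(Q)=r(Q)\sigma^2+|N(Q)\eta|^2.$$

Also $\mathrm E|N(Q)y|^2=(q-r(Q))\sigma^2+|N(Q)\eta|^2$. Hence

$$\begin{aligned}
q[L(Q)-R(Q)]&=|M(Q)\varepsilon|^2-\mathrm E|M(Q)\varepsilon|^2,\\
q[\hat R(Q)-R(Q)]&=|N(Q)y|^2-\mathrm E|N(Q)y|^2+(2r(Q)-q)(\hat\sigma^2-\sigma^2).
\end{aligned}$$

Apply (6) to the first line with $x=\varepsilon$ and to the second with $x=y$. In both cases $(\mathrm E|Mx|)^2\le\mathrm E|Mx|^2\le(1+a)q\sigma^2$. Because $|2r(Q)-q|\le q$, the random variable

$$\Delta=\max_{Q\in\mathcal Q}|L(Q)-R(Q)|+\max_{Q\in\mathcal Q}|\hat R(Q)-R(Q)|$$

satisfies $\mathrm E\Delta\le\delta$.

*The selected fit.* At every $Q\in\mathcal Q$, the function $\hat R$ is within $\Delta$ of both $R$ and $L$. Therefore

$$|\hat\rho-\rho|\le\Delta,\qquad|L(\hat Q)-\hat\rho|\le\Delta.$$

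These inequalities give (4) for $W=L(\hat Q)$. For $W=\mathrm EL(\hat Q)$, they give $|W-\rho|\le\mathrm E|L(\hat Q)-\rho|\le2\delta$, and then $\mathrm E|W-\hat\rho|\le2\delta+\mathrm E\Delta\le3\delta$. Taking suprema over $\eta$ in (4) yields (5). ∎

Under Beran's original hypotheses, even (7) may be omitted. Bounding the maximum $T$ by a sum gives $\mathrm E(T\mid v)\le2^{1/2}K\sigma|Mv|$. Then (4) holds with $K$ in place of $[\log(2K)]^{1/2}$, which suffices when $q^{-1/2}K\to0$.

## 4 Example: a two-level factorial layout

This section is not needed for Theorem 1. It uses identity (1) once more to show that the dependence on $K$ and $q$ cannot be improved in general. The example is a grouped variant of all-subsets regression with orthogonal variables, for which Breiman (1992) noted the downward bias of minimized $C_p$.

Take a complete layout with $k_0$ two-level factors and one observation per cell. Then $n=p=q=2^{k_0}$, $M=I_q$, and $M(Q)=Q$. The ANOVA decomposition splits $I_q$ into $q$ mutually orthogonal projections of rank one. For a divisor $s$ of $q$, sort these into $b=q/s$ groups of size $s$, and let $B_1,\dots,B_b$ be the group sums. The candidates are the $K=2^b$ ANOVA submodels

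$$Q_J=\sum_{j\in J}B_j,\qquad J\subseteq\{1,\dots,b\}.$$

Suppose the variance is known, so that $\hat\sigma^2=\sigma^2$. Choose $\eta$ with $|B_j\eta|^2=s\sigma^2$ for every $j$. Then $|\eta|^2=q\sigma^2$, and every candidate has risk $\rho=\sigma^2$. The variables $X_j=|B_jy|^2-2s\sigma^2$ have mean zero, and (3) becomes $\hat R(Q_J)=\sigma^2+q^{-1}\sum_{j\notin J}X_j$. Consequently

$$\mathrm E(\rho-\hat\rho)=q^{-1}\sum_j\mathrm E\max(-X_j,0)=(2q)^{-1}\sum_j\mathrm E|X_j|.$$

Form $u$ and $v$ as in the proof, with $x=y$. By (1), $u'B_jv$ is the difference of two copies of $X_j$. Conditioning on $v$ and then applying Jensen's inequality,

$$2\mathrm E|X_j|\ge\mathrm E|u'B_jv|=2\pi^{-1/2}\sigma\,\mathrm E|B_jv|\ge4\pi^{-1/2}\sigma|B_j\eta|=4\sigma^2(s/\pi)^{1/2}.$$

For either choice of $W$, it follows that

$$\mathrm E|W-\rho|+\mathrm E|W-\hat\rho|\ge\mathrm E(\rho-\hat\rho)\ge\frac{\sigma^2}{(\pi s)^{1/2}}=\sigma^2\Big[\frac{\log_2K}{\pi q}\Big]^{1/2}. \tag{8}$$

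Up to a numerical factor, (8) matches the sum of the two bounds in (4) with $a=1$. If $s$ stays fixed as $q$ grows, at least one limit in (5) fails, although $q^{-1}\log K=s^{-1}\log2$ can be made as small as we please. Thus there is no $c>0$ for which the condition $\log K=o(q)$ in Theorem 1 can be replaced by $\log K\le cq$.
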